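\documentclass{article}
\usepackage{geometry}
\usepackage[sc]{mathpazo}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{framed}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=blue!50!black,citecolor=green!40!black]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{lemma}[remark]{Lemma}
\newtheorem{theorem}[remark]{Theorem}
\colorlet{shadecolor}{gray!10}
\newenvironment{myproof}[1][Proof]{\begin{shaded}\begin{proof}[#1]}{\end{proof}\end{shaded}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\opt}{^{\rm opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
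\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mO}{\mathbf{0}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\dE}{\mathbf{\Delta}}
\newcommand{\dF}{\mathbf{\Theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{Split optimal policy iteration for LQR problems:\\ convergence from every initial guess and global rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the split optimal policy iteration, $n$ subsystems take turns at optimizing their own part of a joint LQR feedback. Koltai proved convergence if the first subsystem can control the whole state, and described the speed near the optimum. We read each update as a best response for a cost that may be infinite, and assume only that the full Riccati equation has a stabilizing solution. We show that, from every initial guess, one sweep stabilizes the system and the iteration converges. For cyclic updates we give explicit error bounds that hold from any stabilizing iterate on. They reveal an exponential gap between the two time domains. For every fixed problem with block diagonal input weight and at least two nonzero input blocks, reducing a cost error of size $L$ to size one takes, in the worst case, $\Theta(\log L)$ updates in continuous time and $\Theta(L)$ updates in discrete time. In continuous time with block diagonal input weight, the order of convergence is at least $2^{n/(n-1)}$ per sweep, and this is exact under a controllability condition.
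\end{abstract}

\tableofcontents

\section{Introduction}

When the input of a control system is shared among $n$ subsystems, an optimal feedback can be sought by letting them take turns: one subsystem replaces its feedback by the best one available, while the others keep theirs. Koltai~\cite{Kol14} named this procedure \emph{split optimal policy iteration}. He analyzed it for linear-quadratic regulator (LQR) problems with positive definite weights, a block diagonal input weight $\mR$, and a cyclic order of updates. His main theorem states that the feedbacks converge to the optimal one, provided that the subsystem which moves first can control the entire state by itself. He also showed that, close to the optimum, a sweep over the subsystems squares the error in continuous time, whereas in discrete time the convergence is in general linear.

\smallskip
The controllability hypothesis is restrictive. For instance, it fails for a decoupled system started from the zero feedback. Moreover, the local results do not tell how long it takes to get close to the optimum. This report removes the hypothesis and determines the global speed. Throughout we assume that the Riccati equation of the full problem has a stabilizing solution. For the weights of~\cite{Kol14} this just means that the full system is stabilizable, which is clearly necessary.
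\begin{itemize}
\item \emph{Global convergence} (Theorems~\ref{thm:globC} and~\ref{thm:globD}). A best response exists even if the subsystem cannot stabilize the plant. From every initial guess, the closed loop is stable once each subsystem has moved. The iteration converges for every positive definite $\mR$ and every order in which each subsystem moves infinitely often.
\item \emph{Continuous time} (Theorems~\ref{thm:speedC} and~\ref{thm:lowC}). For cyclic updates, $O(\log L)$ steps reduce a cost error $L$ to one. If $\mR$ is block diagonal, a quadratic estimate with an explicit constant holds at every stabilizing iterate, and it needs $n-1$ steps instead of~$n$. If, in addition, two input blocks are nonzero, the logarithm is sharp. If each subsystem can control the optimal closed loop, then $n-1$ is sharp as well.
\item \emph{Discrete time} (Theorems~\ref{thm:speedD} and~\ref{thm:lowD}). For cyclic updates we obtain an explicit global linear rate, by which $O(L)$ steps reduce the error from $L$ to one. For \emph{every} problem with two nonzero input blocks there are initial guesses that need $\Omega(L)$ steps, whatever the order of updates. This includes decoupled problems, where the local convergence is quadratic by~\cite{Kol14}.
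\end{itemize}
The constants in $O$, $\Omega$ and $\Theta$ depend on the problem.

\smallskip
The centralized relatives of the method are the policy iterations of Kleinman~\cite{Kle68} and Hewer~\cite{Hew71}, which start from a stabilizing feedback. Global linear rates for centralized policy optimization in discrete time are proved in~\cite{FGKM18}. Updating one agent at a time is studied in~\cite{Ber20} for dynamic programming, where the limit is in general only agent-by-agent optimal, and in~\cite{WLYH21} for continuous time nonlinear systems. The closest recent work known to us is that of Handwerker et al.~\cite{Han26a,Han26b} on stochastic linear-quadratic games with individual costs. They compute the derivatives of sequential policy iteration and of simultaneous best responses at an equilibrium, and identify the Gauss--Seidel structure of sequential updates. Their convergence results are local, and a stabilizing start is supplied by a separate homotopy.

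\smallskip
Several ingredients below are known. The monotonicity of the value functions is from~\cite{Kol14}. Stabilizing a plant through one input after another is a classical idea in pole assignment~\cite{Won67}. Lemma~\ref{lem:proj} is a perturbed finite dimensional form of the theorem of Amemiya and Ando~\cite{AA65}, proved by a quasi-Fej\'er argument in a variable metric, cf.~\cite{CV13}. The halving of a determinant in Lemma~\ref{lem:det} parallels the familiar halving of the error by Newton's method for singular Riccati equations~\cite{GL98}.

\smallskip
As in~\cite{Kol14}, frames mark the main statements and shading marks the proofs.

\section{LQR problems: notation}

Let $\mA\in\R^{m\times m}$ and $\mO\neq\mB\in\R^{m\times r}$. Let $\mQ$ be symmetric and $\mR$ symmetric positive definite. We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|z|_{\mZ}=(z\T\mZ z)^{1/2}$.

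\subsection{Continuous time}

The system is $\dot x=\mA x+\mB u$, and the cost is $\int_0^\infty (x\T\mQ x+u\T\mR u)\,dt$. An eigenvalue is stable if its real part is negative. With $\mH=\mR$, the Riccati equation and its feedback are
\begin{equation}\label{eq:CARE}
\mA\T\mP+\mP\mA-\mP\mB\mH^{-1}\mB\T\mP+\mQ=\mO,\qquad \mF=-\mH^{-1}\mB\T\mP .
\end{equation}

\subsection{Discrete time}

The system is $x(t+1)=\mA x(t)+\mB u(t)$, and the cost is $\sum_{t\ge0}(x\T\mQ x+u\T\mR u)$. An eigenvalue is stable if its modulus is less than one. With $\mH=\mR+\mB\T\mP\mB$, the Riccati equation and its feedback are
\begin{equation}\label{eq:DARE}
\mP=\mA\T\mP\mA-\mA\T\mP\mB\mH^{-1}\mB\T\mP\mA+\mQ,\qquad \mF=-\mH^{-1}\mB\T\mP\mA .
\end{equation}

\subsection{Values and errors}

In both time domains we make the following standing assumption.
\begin{enumerate}
\item[(S)] The Riccati equation has a stabilizing solution: a symmetric solution $\mP\opt$ for which $\mH\succ\mO$ and whose feedback $\mF\opt$ makes $\mA_*=\mA+\mB\mF\opt$ stable.
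\end{enumerate}
From now on $\mH$ is the matrix belonging to $\mP\opt$. We use the classical existence theorem~\cite{LR95}: \emph{if $\mR\succ\mO$, $\mQ\succeq\mO$, $(\mA,\mB)$ is stabilizable and $(\mQ,\mA)$ is detectable, then {\rm(S)} holds.} In particular, for $\mQ\succ\mO$ assumption (S) is equivalent to the stabilizability of $(\mA,\mB)$.

For any $\mF\in\R^{r\times m}$ let $\mathcal S(\mF)$ be the stable subspace of $\mA+\mB\mF$, that is, the set of initial states whose trajectories tend to zero. For $x\in\mathcal S(\mF)$ let $V_\mF(x)$ be the cost of the closed loop trajectory from $x$. For all other $x$ put $V_\mF(x)=+\infty$; if $\mQ\succ\mO$, this is the true cost too. Let $V\opt(x)=x\T\mP\opt x$. Completing the square with the Riccati equation gives, for $x(0)\in\mathcal S(\mF)$ and $\mD=\mF-\mF\opt$,
\begin{equation}\label{eq:square}
V_\mF(x(0))-V\opt(x(0))=\int_0^\infty|\mD x(t)|_\mH^2\,dt,\qquad\text{respectively}\qquad \sum_{t\ge0}|\mD x(t)|_\mH^2 .
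\end{equation}
Hence $\mF\opt$ is the only feedback that minimizes $V_\mF(x)$ for all $x$.

Fix $\mY\succ\mO$ and $\alpha>0$ such that
\begin{equation}\label{eq:Y}
\mA_*\T\mY+\mY\mA_*\preceq-\alpha\mY,\qquad\text{respectively}\qquad \mA_*\T\mY\mA_*-\mY\preceq-\alpha\mY .
\end{equation}
They exist because $\mA_*$ is stable. The \emph{error} of a feedback is
\[
e(\mF)=\sup_{x\ne0}\frac{V_\mF(x)-V\opt(x)}{x\T\mY x}\in[0,\infty].
\]
If $\mQ\succ\mO$, one may take $\mY=\mP\opt$ and $\alpha=\lambda_{\min}((\mP\opt)^{-1}\mQ)$. Then $e(\mF)$ is the worst relative excess cost. The iteration splits only the input, so it is unaffected by a change of state coordinates. \emph{In the lemmas and proofs we use coordinates in which $\mY=\mI$.} The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\mA,\mB,\mQ,\mR,\mY,\alpha$ and the partition of the input.

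\section{The split optimal policy iteration}

\subsection{Two subsystems}\label{sec:two}

Two small examples show the effects behind the theorems.

In continuous time take $\mA=\mB=\mQ=\mR=\mI\in\R^{2\times2}$ and the initial guess $\mO$. Neither input can stabilize the plant, so the convergence theorem of~\cite{Kol14} does not apply. Nevertheless, the first subsystem has optimal choices. Its cost is infinite off the line $x_2=0$ whatever it does, and on this line every row $(-1-\sqrt2,\ f)$, $f\in\R$, is optimal. After any of these choices, the second subsystem faces a stabilizable problem.

In discrete time take the scalar system $x(t+1)=u_1(t)+u_2(t)$ with unit weights, and let $u_2=-Mx$ with $M$ large. If $u_1=(M+a)x$ with $|a|<1$, the cost from $x=1$ is $(1+M^2+(M+a)^2)/(1-a^2)$. It is minimal at the root $a=-1/(2M)+O(M^{-3})$ of $Ma^2+2(1+M^2)a+M=0$. Thus each subsystem has to cancel the large gain of the other almost exactly, and the gains shrink by only about $1/(2M)$ per step.

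\subsection{Any number of subsystems}

Partition the input into $n\ge2$ blocks, and let $\mPi_i\in\R^{r\times r_i}$ be the inclusion of the $i$th block. Write $\mB_i=\mB\mPi_i$, $\mR_{ii}=\mPi_i\T\mR\mPi_i$ and $\mH_{ii}=\mPi_i\T\mH\mPi_i$. An \emph{order} is a sequence $i_1,i_2,\dots$ in $\{1,\dots,n\}$. It is \emph{fair} if each index occurs infinitely often, and \emph{cyclic} if it repeats a fixed permutation. A \emph{sweep} consists of $n$ steps of a cyclic order.

Let $\mF^0$ be arbitrary. In step $k\ge1$, the \emph{competitors} are the matrices that agree with $\mF^{k-1}$ outside block row $i_k$. The next iterate $\mF^k$ is a \emph{best response}: a competitor such that
\[
V_{\mF^k}(x)\le V_\mF(x)\qquad\text{for all $x\in\R^m$ and all competitors $\mF$.}
\]
If there are several, any of them may be taken. We put
\[
V^k=V_{\mF^k},\qquad e_k=e(\mF^k),\qquad \mD^k=\mF^k-\mF\opt,\qquad \mA_k=\mA_*+\mB\mD^k .
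\]
If $\mF^k$ is stabilizing, then $V^k(x)-V\opt(x)=x\T\mE^kx$ with $\mE^k\succeq\mO$ and $\|\mE^k\|=e_k$. In this case we define the \emph{residual} $\mW^k$ and the weight $\mH_k$ by
\begin{equation}\label{eq:W}
\begin{aligned}
\mW^k&=\mH\mD^k+\mB\T\mE^k, & \mH_k&=\mH &&\text{(continuous time)},\\
\mW^k&=\mH\mD^k+\mB\T\mE^k\mA_k,\quad & \mH_k&=\mH+\mB\T\mE^k\mB\quad &&\text{(discrete time)}.
\end{aligned}
\end{equation}
For $k\ge1$ let $\mT_k$ be the projection of $\R^r$ onto $\ker\mPi_{i_k}\T$ along $\im(\mH_k\mPi_{i_k})$. It is orthogonal for the norm $|\cdot|_{\mH_k^{-1}}$. The increments are denoted by $\dF_k=\mD^k-\mD^{k-1}$ and $\dE_k=\mE^{k-1}-\mE^k$.

\begin{lemma}\label{lem:BR}
In both time domains a best response always exists, and every best response satisfies $\im\mB_{i_k}\subset\mathcal S(\mF^k)$. If some competitor is stabilizing, then the best response is unique and stabilizing, and
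\begin{equation}\label{eq:stat}
\mPi_{i_k}\T\mW^k=\mO .
\end{equation}
\end{lemma}

\begin{myproof}
Let $i=i_k$, $\hat\mD=(\mI-\mPi_i\mH_{ii}^{-1}\mPi_i\T\mH)\mD^{k-1}$ and $\hat\mA=\mA_*+\mB\hat\mD$. The competitors are the matrices $\mF\opt+\hat\mD+\mPi_i\mK$ with $\mK\in\R^{r_i\times m}$, and their closed loops are $\hat\mA+\mB_i\mK$. Since $\mPi_i\T\mH\hat\mD=\mO$, the running cost in~\eqref{eq:square} equals
\begin{equation}\label{eq:aux}
|\hat\mD x|_\mH^2+|\mK x|_{\mH_{ii}}^2 .
\end{equation}

Let $\mathcal X$ be the sum of the reachable subspace of $(\hat\mA,\mB_i)$ and the stable subspace of~$\hat\mA$. It contains $\im\mB_i$ and is invariant under every $\hat\mA+\mB_i\mK$. The map induced on $\R^m/\mathcal X$ does not depend on $\mK$ and has no stable eigenvalue. So every competitor has infinite value outside~$\mathcal X$.

On $\mathcal X$ we have an LQR problem with dynamics $(\hat\mA|_{\mathcal X},\mB_i)$ and running cost~\eqref{eq:aux}. It is stabilizable by the definition of $\mathcal X$. It is detectable, because a complex eigenvector of $\hat\mA$ that is annihilated by $\hat\mD$ is an eigenvector of $\mA_*$ with the same eigenvalue. By the existence theorem it has a unique optimal feedback, which is stabilizing on $\mathcal X$. The best responses correspond exactly to the linear extensions $\mK$ of this feedback to $\R^m$. For each of them, $\mathcal S(\mF^k)=\mathcal X$.

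If some competitor is stabilizing, then $\mathcal X=\R^m$. The best response is then unique, and the Riccati solution of the auxiliary problem is $\mE^k$. The feedback formulas in~\eqref{eq:CARE} and~\eqref{eq:DARE} become $\mH_{ii}\mK+\mB_i\T\mE^k=\mO$ and $\mH_{ii}\mK+\mB_i\T\mE^k\mA_k=\mO$, respectively. As $\mH_{ii}\mK=\mPi_i\T\mH\mD^k$, this is~\eqref{eq:stat}.
\end{myproof}

Under the hypotheses of~\cite{Kol14}, the Riccati update used there is a stabilizing best response. By uniqueness, the two iterations then coincide.

To measure the global speed we fix a cyclic order and define
\[
N(L)=\sup\Big\{\min\{k:\ e_k\le1\}\ :\ \mF^0\text{ with }e_0\le L\Big\}.
\]
For $\mY=\mP\opt$ this is the worst-case number of steps needed to get from within a factor $L+1$ of the optimal cost to within a factor two.

\section{Convergence: continuous time systems}

We treat global convergence first, then upper bounds for the error, and finally lower bounds.

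\bigskip
\begin{mdframed}
\begin{theorem}[Global convergence]\label{thm:globC}
Consider a continuous time problem satisfying {\rm(S)}, any initial guess $\mF^0$, and any fair order. Let $k_0$ be the first step by which every subsystem has been updated. Then
\begin{enumerate}[(i)]
\item $\mF^k$ is stabilizing for all $k\ge k_0$;
\item $V^{k+1}\le V^k$ pointwise for all $k\ge0$; and
\item $e_k\to0$ and $\mF^k\to\mF\opt$.
\end{enumerate}
\end{theorem}
\end{mdframed}
\bigskip

The proof rests on three lemmas. The first shows that a stabilized direction is never lost again.

\begin{lemma}\label{lem:stab}
Statements (i) and (ii) hold in both time domains, and (ii) holds for every order.
\end{lemma}

\begin{myproof}
The old iterate is a competitor, which gives (ii). Consequently the subspaces $\mathcal S(\mF^k)=\{V^k<\infty\}$ increase with $k$. Let $k\ge k_0$. By Lemma~\ref{lem:BR}, $\mathcal S(\mF^k)$ contains every $\im\mB_i$, and hence $\im\mB$. It is invariant under $\mA_k=\mA_*+\mB\mD^k$. So it is invariant under $\mA_*$ too, and the two matrices induce the same map on $\R^m/\mathcal S(\mF^k)$. Being induced by $\mA_*$, this map has only stable eigenvalues. Being induced by $\mA_k$ modulo its stable subspace, it has none. The quotient is therefore trivial.
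\end{myproof}

In particular, all iterates that follow a stabilizing one are stabilizing, their increments satisfy $\dE_k\succeq\mO$, and
\begin{equation}\label{eq:summable}
\sum_{k>k_0}\|\dE_k\|\le\sum_{k>k_0}\tr\dE_k\le\tr\mE^{k_0}<\infty .
\end{equation}
Next we relate the error to the residual. Put $\mG=\mB\mR^{-1}\mB\T$ and $\mS=-\mA_*-\mA_*\T\succeq\alpha\mI$.

\begin{lemma}\label{lem:idC}
Let $\mF^k$ be stabilizing, and let $v$ be a unit vector with $\mE^kv=e_kv$. Then
\begin{gather}
(\mW^k)\T\mR^{-1}\mW^k=\mE^k\mG\mE^k-\mA_*\T\mE^k-\mE^k\mA_*,\label{eq:resC}\\
\alpha e_k\le|\mW^kv|_{\mR^{-1}}^2,\qquad \|\mD^k\|\le C\big(e_k+\sqrt{e_k}\big).\label{eq:boundsC}
\end{gather}
If $\mF^{k-1}$ is stabilizing as well, then
\begin{equation}\label{eq:recC}
\mW^k=\mT_k\big(\mW^{k-1}-\mB\T\dE_k\big).
\end{equation}
\end{lemma}

\begin{myproof}
By~\eqref{eq:square} we have the Lyapunov equation $\mA_k\T\mE^k+\mE^k\mA_k+(\mD^k)\T\mR\mD^k=\mO$. Expanding the left side of~\eqref{eq:resC} and inserting this equation proves~\eqref{eq:resC}. At $v$, the right side of~\eqref{eq:resC} has the value $e_k^2\,v\T\mG v+e_k\,v\T\mS v\ge\alpha e_k$. The Lyapunov equation also gives
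\[
\lambda_{\min}(\mR)\|\mD^k\|^2\le2e_k\big(\|\mA_*\|+\|\mB\|\,\|\mD^k\|\big),
\]
and the second bound in~\eqref{eq:boundsC} follows. Finally, $\mW^k=\mW^{k-1}+\mR\dF_k-\mB\T\dE_k$. Apply $\mT_k$. It fixes $\mW^k$ by~\eqref{eq:stat}, and it annihilates $\mR\dF_k$ because $\dF_k$ vanishes outside block row~$i_k$.
\end{myproof}

So the residual undergoes orthogonal projections with summable perturbations. The next lemma allows a varying metric, which will be needed in discrete time.

\begin{lemma}\label{lem:proj}
Let $\mH_{k_0}\succeq\mH_{k_0+1}\succeq\dots\succeq\mH\succ\mO$, let the order be fair, and let $\mT_k$ be the $|\cdot|_{\mH_k^{-1}}$-orthogonal projection onto $\ker\mPi_{i_k}\T$. If $w_k=\mT_k(w_{k-1}-\nu_k)$ for $k>k_0$ and $\sum_k|\nu_k|<\infty$, then $w_k\to0$.
\end{lemma}

\begin{myproof}
Write $|\cdot|_k=|\cdot|_{\mH_k^{-1}}$. These norms are uniformly equivalent to the Euclidean one. Since $\sum_k\|\mH_{k-1}-\mH_k\|\le\tr\mH_{k_0}$, there are summable $\eta_k\ge0$ with $|\cdot|_k\le(1+\eta_k)|\cdot|_{k-1}$ and $|\nu_k|_k\le\eta_k$. Hence
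\begin{equation}\label{eq:fejer}
1+|w_k-z|_k\le(1+\eta_k)\big(1+|w_{k-1}-z|_{k-1}\big)\qquad\text{whenever }\mPi_{i_k}\T z=0 .
\end{equation}
For $z=0$ this says that $(1+|w_k|_k)/\prod_{j\le k}(1+\eta_j)$ is nonincreasing, so $|w_k|_k$ converges. By Pythagoras' theorem,
\[
|w_k-w_{k-1}+\nu_k|_k^2=|w_{k-1}-\nu_k|_k^2-|w_k|_k^2\le\big((1+\eta_k)|w_{k-1}|_{k-1}+\eta_k\big)^2-|w_k|_k^2\to0 .
\]
Thus $w_k-w_{k-1}\to0$.

The sequence $(w_k)$ is bounded. Suppose that a subsequence $w_{l_s}$ tends to some $z\ne0$. By fairness there is a first step $k_s>l_s$ with $\mPi_{i_{k_s}}\T z\ne0$. Applying~\eqref{eq:fejer} for $l_s<k<k_s$ shows that $w_{k_s-1}\to z$, and therefore $w_{k_s}\to z$. But $\mPi_{i_{k_s}}\T w_{k_s}=0$, so $|w_{k_s}-z|$ is at least the norm of the smallest nonzero block of $z$. This is a contradiction.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:globC}]
Lemma~\ref{lem:stab} gives (i) and (ii). By~\eqref{eq:summable} and~\eqref{eq:recC}, Lemma~\ref{lem:proj} applies to each column of $\mW^k$. Hence $\mW^k\to\mO$, and (iii) follows from~\eqref{eq:boundsC}.
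\end{myproof}

\begin{remark}
The index $k_0$ cannot be lowered in general. For $\mA=\mB=\mQ=\mR=\mI\in\R^{n\times n}$ and $\mF^0=\mO$, a subsystem that has not yet been updated obeys $\dot x_i=x_i$.
\end{remark}

We turn to the speed for a cyclic order. It is governed by the two numbers
\[
\gamma=\frac{\tr(\mR^{-1}\mB\T\mY\mB)}{\alpha},\qquad
\varrho=\max_{1\le k\le n}\big\|\mR^{-1/2}\,\mT_{k+n-1}\cdots\mT_k\,\mR^{1/2}\big\| ,
\]
where $\mT_k=\mI-\mR\mPi_{i_k}\mR_{i_ki_k}^{-1}\mPi_{i_k}\T$. Thus $\varrho$ is the contraction factor of a block Gauss--Seidel sweep for $\mR$. A product of orthogonal projections preserves the length of a vector only if the vector lies in all their ranges, so $\varrho<1$. If $\mR$ is block diagonal, then $\mT_k=\mI-\mPi_{i_k}\mPi_{i_k}\T$ and $\varrho=0$.

\bigskip
\begin{mdframed}
\begin{theorem}[Global speed of convergence]\label{thm:speedC}
Consider a continuous time problem satisfying {\rm(S)} and a cyclic order. Let $k\ge1$ be such that $\mF^k$ is stabilizing; every $k\ge n$ qualifies.
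\begin{enumerate}[(i)]
\item If $\mR$ is block diagonal, then
\[
e_{k+n-1}\le\frac{\gamma e_k^2}{1+\gamma e_k}.
\]
\item If $\mR$ is block diagonal and $s_0=\lceil m\log_2(1+3\gamma e_k)\rceil$, then
\[
\gamma\,e_{k+(s_0+s)(n-1)}\le3^{-2^s}\qquad\text{for }s=0,1,2,\dots
\]
\item For any $\mR\succ\mO$ and $0<\eps\le1/(3\gamma)$, we have $e_{k+s(n-1)}<\eps$ for all integers
\[
s\ge\frac{3}{1-\varrho}\left[m\ln\Big(1+\frac{e_k}{\eps}\Big)+\ln\Big(3\gamma e_k+\frac{6|\tr\mA_*|}{\alpha}\Big)\right].
\]
\end{enumerate}
In particular, $N(L)=O(\log L)$ for every $\mR\succ\mO$.
\end{theorem}
\end{mdframed}
\bigskip

For large errors, (i) guarantees only a decrease by about $1/\gamma$. The logarithmic bounds come from following a determinant instead of a norm. Fix $0<\eps\le1/(3\gamma)$, and for stabilizing $\mF^k$ put
\[
\mX_k=\mE^k+\eps\mI,\qquad \psi_k=\big\|\mR^{-1/2}\mW^k\mX_k^{-1/2}\big\|_F^2 .
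\]

\begin{lemma}\label{lem:det}
In the setting of Theorem~\ref{thm:speedC}, let $l=k+n-1$ and suppose that $e_l\ge\eps$. Then
\begin{equation}\label{eq:psibounds}
\frac\alpha3\le\psi_l\le\psi_k\le\alpha\gamma e_k+2|\tr\mA_*|
\end{equation}
and
\begin{equation}\label{eq:potential}
\psi_k\det\mX_k\ge\Big(1+\frac{1-\varrho}{2}\Big)\,\psi_l\det\mX_l .
\end{equation}
If $\varrho=0$, then also $\det\mX_k\ge2\det\mX_l$.
\end{lemma}

\begin{myproof}
Let $j\ge k$. The matrices $\mE^j$ and $\mX_j$ commute, and $(\mE^j)^2\mX_j^{-1}=\mE^j-\eps\mE^j\mX_j^{-1}$. Multiplying~\eqref{eq:resC} by $\mX_j^{-1}$ and taking the trace gives
\[
\psi_j=\tr(\mG\mE^j)+\tr\big((\mS-\eps\mG)\,\mE^j\mX_j^{-1}\big).
\]
Since $\eps\tr\mG=\eps\alpha\gamma\le\alpha/3$, we have $\frac23\alpha\mI\preceq\mS-\eps\mG\preceq\mS$. The matrix $\mE^j\mX_j^{-1}=\mI-\eps\mX_j^{-1}$ lies between $\mO$ and $\mI$ and is nonincreasing in $j$. This proves the last two inequalities in~\eqref{eq:psibounds}. For $j=l$ this matrix has an eigenvalue of at least $1/2$, so
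\begin{equation}\label{eq:psilow}
\psi_l\ge\tr(\mG\mE^l)+\frac\alpha3\ge\tr(\mG\mX_l).
\end{equation}
This completes the proof of~\eqref{eq:psibounds}.

Let $\lambda=\tr\big(\mX_l^{-1}(\mE^k-\mE^l)\big)$. The matrix $\mX_l^{-1/2}\mX_k\mX_l^{-1/2}-\mI$ is positive semidefinite with trace~$\lambda$. Therefore
\begin{equation}\label{eq:lambda}
\mX_l^{-1}\preceq(1+\lambda)\mX_k^{-1},\qquad \det\mX_k\ge(1+\lambda)\det\mX_l .
\end{equation}
By~\eqref{eq:stat} we have $\mW^k=\mT_k\mW^k$. Iterating~\eqref{eq:recC} thus yields
\begin{equation}\label{eq:unroll}
\mW^l=\mT_l\cdots\mT_k\mW^k-\sum_{j=k+1}^l\mT_l\cdots\mT_j\mB\T\dE_j .
\end{equation}
Multiply by $\mR^{-1/2}$ from the left and by $\mX_l^{-1/2}$ from the right. By~\eqref{eq:lambda}, the first term then has Frobenius norm at most $\varrho\sqrt{(1+\lambda)\psi_k}$. By~\eqref{eq:psilow}, the norm of the $j$th summand is at most
\[
\big\|\mR^{-1/2}\mB\T\mX_l^{1/2}\big\|_F\,\big\|\mX_l^{-1/2}\dE_j\mX_l^{-1/2}\big\|\le\sqrt{\psi_l}\;\tr(\mX_l^{-1}\dE_j).
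\]
These traces add up to $\lambda$. Hence~\eqref{eq:unroll} implies
\begin{equation}\label{eq:key}
(1-\lambda)\sqrt{\psi_l}\le\varrho\sqrt{(1+\lambda)\psi_k}.
\end{equation}

If $\varrho=0$, then $\lambda\ge1$, and~\eqref{eq:lambda} gives the last claim of the lemma. If $\lambda\ge(1-\varrho)/2$, then~\eqref{eq:potential} follows from~\eqref{eq:lambda} and $\psi_k\ge\psi_l$. In the remaining case, $\varrho>0$ and $1-\lambda>(1+\varrho)/2$. Then~\eqref{eq:lambda} and~\eqref{eq:key} give
\[
\frac{\psi_k\det\mX_k}{\psi_l\det\mX_l}\ge\frac{(1+\lambda)\psi_k}{\psi_l}\ge\Big(\frac{1+\varrho}{2\varrho}\Big)^2\ge1+\frac{1-\varrho}2 . \qedhere
\]
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:speedC}]
(i) Let $l=k+n-1$, and let $v$ be a unit vector with $\mE^lv=e_lv$. Each subsystem $i$ is updated in exactly one step $\tau\in\{k,\dots,l\}$. As $\mR$ is block diagonal, \eqref{eq:stat} gives $\mPi_i\T\mR\mD^l=\mPi_i\T\mR\mD^\tau=-\mB_i\T\mE^\tau$. So $\mPi_i\T\mW^l=-\mB_i\T\mZ_i$ with $\mZ_i=\mE^\tau-\mE^l$. From $\mO\preceq\mZ_i\preceq\mE^k-\mE^l\preceq e_k\mI$ we get
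\[
|\mZ_iv|^2\le e_k\,v\T\mZ_iv\le e_k(e_k-e_l).
\]
Now~\eqref{eq:boundsC} shows that
\[
\alpha e_l\le\sum_{i=1}^n\big|\mR_{ii}^{-1/2}\mB_i\T\mZ_iv\big|^2\le\tr(\mG)\,e_k(e_k-e_l).
\]
Thus $e_l\le\gamma e_k(e_k-e_l)$, which is (i).

(ii) Take $\eps=1/(3\gamma)$ and $l=k+s_0(n-1)$, and suppose that $e_l\ge\eps$. The errors are nonincreasing, so Lemma~\ref{lem:det} applies $s_0$ times in a row. Also $\det\mX_l\ge2\eps^m$. Hence
\[
2^{s_0+1}\eps^m\le\det\mX_k\le(e_k+\eps)^m=(1+3\gamma e_k)^m\eps^m\le2^{s_0}\eps^m,
\]
which is absurd. So $\gamma e_l<1/3$. By (i), $\gamma e_{j+n-1}\le(\gamma e_j)^2$ for all $j\ge l$, and (ii) follows.

(iii) The bracket is positive, because $2|\tr\mA_*|=\tr\mS\ge\alpha$. Suppose that $s\ge1$ and $e_{k+s(n-1)}\ge\eps$. Applying~\eqref{eq:potential} $s$ times and using~\eqref{eq:psibounds}, we obtain
\[
\Big(1+\frac{1-\varrho}2\Big)^s\,\frac\alpha3\cdot2\eps^m\le\big(\alpha\gamma e_k+2|\tr\mA_*|\big)(e_k+\eps)^m .
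\]
Since $\ln(1+y/2)\ge y/3$ for $0\le y\le1$, the number $s$ is then smaller than the bound in (iii).

For the statement on $N(L)$ use (iii) with $k=1$, $e_1\le L$ and $\eps=\min\{1,1/(3\gamma)\}$.
\end{myproof}

Both the logarithm and the number $n-1$ are sharp, and this is not confined to special examples.

\bigskip
\begin{mdframed}
\begin{theorem}[Lower bounds]\label{thm:lowC}
Consider a continuous time problem satisfying {\rm(S)}, with $\mR$ block diagonal.
\begin{enumerate}[(i)]
\item Suppose that at least two of the $\mB_i$ are nonzero. For all large $L$ there is an $\mF^0$ with $e_0\le L$ such that, for every order, $e_k>1$ for all $k\le c\log L$. Hence $N(L)=\Theta(\log L)$.
\item Suppose that every pair $(\mA_*,\mB_i)$ is controllable. For every $\mF^0$ and every fair order,
\[
e_{k+n-1}\ge c\,e_k^2\qquad\text{for all large }k .
\]
\end{enumerate}
\end{theorem}
\end{mdframed}
\bigskip

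For (i) we build the two opposing gains of Section~\ref{sec:two} into an arbitrary problem. The construction works in both time domains. Number the subsystems so that $\mB_1,\mB_2\ne\mO$.

\begin{lemma}\label{lem:bad}
There is a unit vector $q$ with $b_i:=\mB_i\T q\ne0$ for $i=1,2$ and with the following property. Put
\[
\mU=\mI-qq\T,\qquad \mu_k=\min_{i=1,2}\big|b_i\T\mPi_i\T\mD^kq\big| .
\]
For every $M\ge1$ there is a stabilizing $\mF^0$ with $e_0\le CM^2$ and $\mu_0\ge M-C$ such that, for every order and every $k\ge1$,
\begin{equation}\label{eq:bad}
\|\mU\mE^k\mU\|\le C,\qquad |\mD^kq|\ge c\,\mu_{k-1}.
\end{equation}
\end{lemma}

\begin{myproof}
For $i=1,2$ the space $\im\mB\cap\ker\mB_i\T$ is a proper subspace of $\im\mB$. Choose a unit vector $q=\mB p_0$ outside both. Let $\sigma=1$ in continuous time and $\sigma=0$ in discrete time, and define
\[
p=\frac{\mPi_1b_1}{|b_1|^2}-\frac{\mPi_2b_2}{|b_2|^2},\qquad \bar\mD=-p_0q\T(\mA_*+\sigma\mI),\qquad \mD^0=\bar\mD+Mpq\T .
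\]
Then $q\T\mB p=0$ and $\mu_0\ge M-C$. The closed loop is $\mA_0=\mU\mA_*-\sigma qq\T+M\mB pq\T$, and $q\T\mA_0=-\sigma q\T$. So $y=q\T x$ obeys a stable scalar equation that does not involve $M$, and $q^\perp$ is invariant. On $q^\perp$ the closed loop equals $\mU\mA_*$. This restriction is stable by~\eqref{eq:Y}: for $x\perp q$ we have $x\T\mU\mA_*x\le-\frac\alpha2|x|^2$ in continuous time, and $|\mU\mA_*x|^2\le(1-\alpha)|x|^2$ in discrete time. Hence $\mF^0$ is stabilizing.

The trajectories have the form $x=\xi+M\zeta$. Here $\xi$ is the trajectory for $M=0$, and $\zeta$ is the response of the system on $q^\perp$ to the forcing $\mB p\,y$, with $\zeta(0)=0$. Thus
\[
\mD^0x=\bar\mD\xi+M(\bar\mD\zeta+p\,y).
\]
The functions $\xi,\zeta,y$ are independent of $M$, are linear in $x(0)$, and decay exponentially. Moreover, $\zeta$ and $y$ vanish if $x(0)\perp q$. By~\eqref{eq:square}, $e_0\le CM^2$ and $\|\mU\mE^0\mU\|\le C$. The first bound in~\eqref{eq:bad} follows from $\mE^k\preceq\mE^0$. The second holds because step $k$ leaves at least one of the block rows $1$ and $2$ unchanged.
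\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:lowC}]
(i) Start from the guess of Lemma~\ref{lem:bad}. If $\mu_{k-1}\ge1$, then~\eqref{eq:bad} and~\eqref{eq:boundsC} give $e_k\ge c\mu_{k-1}$. If $i_k\notin\{1,2\}$, then $\mu_k=\mu_{k-1}$. If $i=i_k\in\{1,2\}$, then $\mPi_i\T\mD^k=-\mR_{ii}^{-1}\mB_i\T\mE^k$ by~\eqref{eq:stat}, so
\[
-b_i\T\mPi_i\T\mD^kq=(b_i\T\mR_{ii}^{-1}b_i)\,q\T\mE^kq+b_i\T\mR_{ii}^{-1}\mB_i\T\mU\mE^kq .
\]
By~\eqref{eq:bad} we have
\[
q\T\mE^kq=\tr\mE^k-\tr(\mU\mE^k\mU)\ge e_k-C,\qquad |\mU\mE^kq|\le\|\mU\mE^k\mU\|^{1/2}\sqrt{e_k}\le C\sqrt{e_k}.
\]
Hence $|b_i\T\mPi_i\T\mD^kq|\ge ce_k-C\sqrt{e_k}-C$, while the other quantity in the definition of $\mu_k$ does not change. It follows that there are constants $\theta\in(0,1)$ and $\mu_*\ge1$, independent of $M$ and of the order, such that
\[
\mu_{k-1}\ge\mu_*\quad\Longrightarrow\quad e_k>1\ \text{ and }\ \mu_k\ge\theta\mu_{k-1}.
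\]
By induction, $e_0\ge e_k>1$ for all $k\ge1$ with $\theta^{k-1}(M-C)\ge\mu_*$. Choosing $M$ as a small constant multiple of $\sqrt L$ proves the lower bound. The upper bound for $N(L)$ is in Theorem~\ref{thm:speedC}.

(ii) By Theorem~\ref{thm:globC}, $\mA_k\to\mA_*$. For large $k$ we therefore have $\mA_k+\mA_k\T\preceq-\frac\alpha2\mI$, and~\eqref{eq:square} gives $e_k\le C\|\mD^k\|^2$. Together with~\eqref{eq:boundsC},
\begin{equation}\label{eq:equiv}
c\|\mD^k\|^2\le e_k\le C\|\mD^k\|^2\qquad\text{for large }k .
\end{equation}
By controllability and continuity, $\int_0^1\exp(t\mA_k)\mB_i\mB_i\T\exp(t\mA_k\T)\,dt\succeq c\mI$ for all $i$ and large~$k$. Consequently,
\[
C\|\mB_i\T\mE^k\|\ge\tr(\mB_i\T\mE^k\mB_i)=\int_0^\infty\big\|\mR^{1/2}\mD^k\exp(t\mA_k)\mB_i\big\|_F^2\,dt\ge c\|\mD^k\|^2 .
\]
With~\eqref{eq:stat} and~\eqref{eq:equiv} we find $k_1$ such that $\|\mPi_{i_\tau}\T\mD^\tau\|\ge ce_\tau$ for all $\tau\ge k_1$.

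Let $k$ be so large that each subsystem has been updated between steps $k_1$ and $k$. Since the errors are nonincreasing, every block row of $\mD^k$ has norm at least $ce_k$. One block row is left untouched in the next $n-1$ steps. So $\|\mD^{k+n-1}\|\ge ce_k$, and~\eqref{eq:equiv} completes the proof.
\end{myproof}

\begin{remark}[Order of convergence]
Let $\mR$ be block diagonal and the order cyclic. Estimate~\eqref{eq:equiv} does not use controllability. So Theorem~\ref{thm:speedC}(i) gives
\[
\|\mF^{k+n-1}-\mF\opt\|\le C\|\mF^k-\mF\opt\|^2\qquad\text{for large }k,
\]
which is stated in~\cite{Kol14} with $n$ in place of $n-1$. Under the hypothesis of Theorem~\ref{thm:lowC}(ii) the reverse inequality holds too. Unless an iterate equals $\mF\opt$, the quantity $-\log\|\mF^k-\mF\opt\|$ then grows like $2^{k/(n-1)}$, up to factors depending on the run. The order per sweep is thus exactly $2^{n/(n-1)}$, which is four for two subsystems, and no fair order achieves a higher one.
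\end{remark}

\section{Convergence: discrete time systems}

The qualitative result is the same as in continuous time.

\bigskip
\begin{mdframed}
\begin{theorem}[Global convergence]\label{thm:globD}
Consider a discrete time problem satisfying {\rm(S)}, any initial guess $\mF^0$, and any fair order. Let $k_0$ be the first step by which every subsystem has been updated. Then
\begin{enumerate}[(i)]
\item $\mF^k$ is stabilizing for all $k\ge k_0$;
\item $V^{k+1}\le V^k$ pointwise for all $k\ge0$; and
\item $e_k\to0$ and $\mF^k\to\mF\opt$.
\end{enumerate}
\end{theorem}
\end{mdframed}
\bigskip

The following lemma replaces Lemma~\ref{lem:idC}. It also contains the identities needed for the speed.

\begin{lemma}\label{lem:idD}
Let $\mF^k$ be stabilizing, and let $v$ be a unit vector with $\mE^kv=e_kv$. Then
\begin{equation}\label{eq:boundsD}
\alpha e_k\le|\mW^kv|_{\mH^{-1}}^2,\qquad (\mD^k)\T\mH\mD^k\preceq\mE^k .
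\end{equation}
If $\mF^{k-1}$ is stabilizing as well, then for all $x\in\R^m$
\begin{gather}
\dE_k=\mA_{k-1}\T\dE_k\mA_{k-1}+\dF_k\T\mH_k\dF_k,\label{eq:decD}\\
\mW^k=\mT_k\big(\mW^{k-1}-\mB\T\dE_k\mA_{k-1}\big),\label{eq:recD}\\
\big|(\mW^k-\mW^{k-1})x\big|_{\mH_{k-1}^{-1}}^2\le x\T\dE_kx .\label{eq:incD}
\end{gather}
\end{lemma}

\begin{myproof}
By~\eqref{eq:square} we have the Lyapunov equation
\begin{equation}\label{eq:lyapD}
\mE^k=\mA_k\T\mE^k\mA_k+(\mD^k)\T\mH\mD^k,
\end{equation}
which gives the second part of~\eqref{eq:boundsD}. Write $\mW^k=\mH_k\mD^k+\mB\T\mE^k\mA_*$. Expanding and using~\eqref{eq:lyapD}, we get
\[
(\mW^k)\T\mH_k^{-1}\mW^k=\mE^k-\mA_*\T\mE^k\mA_*+\mA_*\T\mE^k\mB\mH_k^{-1}\mB\T\mE^k\mA_* .
\]
At $v$ the right side is at least $e_k-e_k|\mA_*v|^2\ge\alpha e_k$. Since $\mH_k^{-1}\preceq\mH^{-1}$, the first part of~\eqref{eq:boundsD} follows.

The matrix $\dF_k$ vanishes outside block row $i_k$, so $\dF_k\T\mW^k=\mO$ by~\eqref{eq:stat}. Substituting $\mD^{k-1}=\mD^k-\dF_k$ and $\mA_{k-1}=\mA_k-\mB\dF_k$ therefore gives
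\[
\mA_{k-1}\T\mE^k\mA_{k-1}+(\mD^{k-1})\T\mH\mD^{k-1}=\mE^k+\dF_k\T\mH_k\dF_k .
\]
Subtracting this from~\eqref{eq:lyapD} at index $k-1$ yields~\eqref{eq:decD}. By the definition~\eqref{eq:W},
\[
\mW^k-\mW^{k-1}=\mH_k\dF_k-\mB\T\dE_k\mA_{k-1}.
\]
Applying $\mT_k$, which fixes $\mW^k$ and annihilates $\mH_k\dF_k$, gives~\eqref{eq:recD}. Finally, for $w\in\R^r$ the Cauchy--Schwarz inequality and~\eqref{eq:decD} give
\begin{align*}
\big(w\T(\mW^k-\mW^{k-1})x\big)^2&\le\big(w\T\mH_kw+w\T\mB\T\dE_k\mB w\big)\;x\T\big(\dF_k\T\mH_k\dF_k+\mA_{k-1}\T\dE_k\mA_{k-1}\big)x\\
&=(w\T\mH_{k-1}w)\,(x\T\dE_kx).
\end{align*}
Maximizing over $|w|_{\mH_{k-1}}=1$ proves~\eqref{eq:incD}.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:globD}]
Lemma~\ref{lem:stab} gives (i), (ii) and~\eqref{eq:summable}. For $k\ge k_0$ the matrices $\mA_k$ are bounded by~\eqref{eq:boundsD}, so the perturbations in~\eqref{eq:recD} are summable. The weights $\mH_k\succeq\mH$ are nonincreasing. Lemma~\ref{lem:proj} shows that $\mW^k\to\mO$, and~\eqref{eq:boundsD} gives (iii).
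\end{myproof}

For the speed, let $\mJ$ be the block diagonal part of $\mH$. Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\mJ^{-1}\mH$. It measures the coupling of the inputs at the optimum, and equals one if $\mH$ is block diagonal. Put
\[
\Gamma=\frac{(n-1)\chi}{\alpha},\qquad \beta=\lambda_{\max}(\mH^{-1}\mB\T\mY\mB).
\]

\bigskip
\begin{mdframed}
\begin{theorem}[Global speed of convergence]\label{thm:speedD}
Consider a discrete time problem satisfying {\rm(S)} and a cyclic order. Let $k\ge1$ be such that $\mF^k$ is stabilizing; every $k\ge n$ qualifies. Then
\begin{equation}\label{eq:rateD}
e_{k+n-1}\le\Big(1-\frac1{1+\Gamma+\Gamma\beta e_k}\Big)\,e_k .
\end{equation}
For $0<\eps\le e_k$ we have $e_{k+s(n-1)}\le\eps$ for all integers
\[
s\ge\Gamma\beta e_k+(1+\Gamma)\ln(e_k/\eps).
\]
In particular, $N(L)=O(L)$.
\end{theorem}
\end{mdframed}
\bigskip

\begin{myproof}
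Let $l=k+n-1$, let $v$ be a unit vector with $\mE^lv=e_lv$, and put $d_j=(\mW^j-\mW^{j-1})v$ for $k<j\le l$. Since $\mH_{j-1}\preceq(1+\beta e_k)\mH$, inequality~\eqref{eq:incD} gives
\[
\sum_{j=k+1}^l|d_j|_{\mH^{-1}}^2\le(1+\beta e_k)\,v\T(\mE^k-\mE^l)v\le(1+\beta e_k)(e_k-e_l).
\]
Each subsystem $i$ is updated in some step $\tau\in\{k,\dots,l\}$. By~\eqref{eq:stat}, $\mPi_i\T\mW^lv=\sum_{j=\tau+1}^l\mPi_i\T d_j$, a sum of at most $n-1$ terms. Applying the Cauchy--Schwarz inequality in each block, we obtain
\[
|\mW^lv|_{\mJ^{-1}}^2\le(n-1)\sum_{j=k+1}^l|d_j|_{\mJ^{-1}}^2 .
\]
Replacing $\mJ^{-1}$ by $\mH^{-1}$ on both sides costs a factor $\chi$ in total. With~\eqref{eq:boundsD} we arrive at $e_l\le\Gamma(1+\beta e_k)(e_k-e_l)$, which is~\eqref{eq:rateD}.

Now let $\phi(e)=\Gamma\beta e+(1+\Gamma)\ln e$. If $e_l>0$, then $\ln(e_k/e_l)\ge(e_k-e_l)/e_k$, so
\[
\phi(e_k)-\phi(e_l)\ge\frac{e_k-e_l}{e_k}\,(\Gamma\beta e_k+1+\Gamma)\ge1 .
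\]
Hence $e_{k+s(n-1)}>\eps$ implies $s<\phi(e_k)-\phi(\eps)\le\Gamma\beta e_k+(1+\Gamma)\ln(e_k/\eps)$. The choice $k=1$, $\eps=1$ gives $N(L)=O(L)$.
\end{myproof}

The factor in~\eqref{eq:rateD} approaches one for large errors. The last theorem shows that this loss really occurs in every problem in which two subsystems act on the state.

\bigskip
\begin{mdframed}
\begin{theorem}[Lower bound]\label{thm:lowD}
Consider a discrete time problem satisfying {\rm(S)} in which at least two of the $\mB_i$ are nonzero. For all large $L$ there is an $\mF^0$ with $e_0\le L$ such that, for every order,
\[
e_k\ge cL\qquad\text{for all }k\le cL .
\]
Hence $N(L)=\Theta(L)$.
\end{theorem}
\end{mdframed}
\bigskip

\begin{myproof}
Start from the guess of Lemma~\ref{lem:bad}, and consider a step $k$ with $\mu_{k-1}\ge M/2$. By~\eqref{eq:bad} and~\eqref{eq:boundsD},
\begin{equation}\label{eq:large}
|\mD^kq|\ge cM,\qquad e_k\ge cM^2,\qquad \|\mD^k\mU\|\le C .
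\end{equation}

We first show that inputs which move the state along $q$ are expensive. For $w\in\R^r$,
\[
(q\T\mB w)\,\mD^kq=\mD^k\mB w-\mD^k\mU\mB w .
\]
By~\eqref{eq:boundsD}, $|\mD^k\mB w|^2\le C\,w\T\mB\T\mE^k\mB w$. By~\eqref{eq:large}, $|\mD^k\mU\mB w|^2\le C\,w\T\mH w$. Together with $|\mD^kq|\ge cM$ this gives
\[
M^2\,(q\T\mB w)^2\le C\,w\T\mH_kw .
\]
Take $w=\dF_kq$. Then $w\T\mH_kw\le q\T\dE_kq$ by~\eqref{eq:decD}. If $i=i_k\in\{1,2\}$, then $q\T\mB w$ is precisely the change of $b_i\T\mPi_i\T\mD q$ in step $k$. Otherwise $\mu_k=\mu_{k-1}$. In either case,
\begin{equation}\label{eq:slow}
|\mu_k-\mu_{k-1}|\le\frac CM\,\big(q\T\dE_kq\big)^{1/2}.
\end{equation}

Suppose that $\mu_0,\dots,\mu_{K-1}\ge M/2$. The total decrease satisfies $\sum_{k=1}^Kq\T\dE_kq\le e_0\le CM^2$. Summing~\eqref{eq:slow} and using the Cauchy--Schwarz inequality, we find
\[
\mu_K\ge\mu_0-\frac CM\sqrt{Ke_0}\ge M-C-C\sqrt K .
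\]
For large $M$, induction on $K$ shows that $\mu_K\ge M/2$ for all $K\le cM^2$. By~\eqref{eq:large} and monotonicity, $e_k\ge cM^2$ for all $k$ in this range. Choosing $M$ as a small constant multiple of $\sqrt L$ proves the lower bound. The upper bound for $N(L)$ is in Theorem~\ref{thm:speedD}.
\end{myproof}

\begin{remark}[Weak coupling]
Theorem~\ref{thm:lowD} applies to weakly coupled and even to decoupled systems. The rapid convergence found for them in~\cite{Kol14} is therefore a local property. Far from the optimum, the subsystems interact through $\mH+\mB\T\mE^k\mB$ rather than through $\mH$, and a poor feedback can couple them strongly. The delay is caused by the splitting. Hewer's centralized iteration decreases the value at least as much as a step of value iteration does. Its errors thus satisfy $\mE^{k+1}\preceq\mA_*\T\mE^k\mA_*$, and it needs only $O(\log L)$ steps.
\end{remark}

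\begin{remark}[Scope of the bounds]
The bounds on $N(L)$ are sharp in $L$ for each fixed problem covered by Theorems~\ref{thm:lowC} and~\ref{thm:lowD}. We do not claim that their dependence on the data, such as the factor $m$ in Theorem~\ref{thm:speedC}, is optimal. For a nonstabilizing $\mF^0$ the estimates apply after at most one sweep. They are then expressed through $e_n$, which is finite but may depend on the best responses chosen in that sweep.
\end{remark}

\end{document}
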